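# From the W-operator to Arbitrary Resolution Diagrams: Complete Inversion with Most General Unifiers and Invented Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nienhuys-Cheng gave a complete operator for inverting two resolution steps with a common parent, allowing arbitrary unifiers and bounding the number of literals in that parent. We give a sound and complete operator for any finite family of derivations of prescribed shape, with factoring, most general unifiers and no size bound. As in the W-operator, all parents are unknown and the predicates resolved on may be invented with any arity. Every solution generalizes one whose unresolved literals form one of finitely many systems of suprema, and we determine which of these systems can occur. For pairwise non-isomorphic derivations without factoring, all of them occur. With factoring, deciding whether a given system occurs is PSPACE-complete, and function-free invented literals may need superpolynomial arity.

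## 1 Introduction

A theorem prover uses resolution to pass from clauses to their consequences. A learner has only the consequences and looks for clauses that could have produced them. Muggleton and Buntine [2] introduced the V- and W-operators for this task. The W-operator explains several clauses as resolvents of one common parent. The literal resolved on disappears from the resolvents, so its predicate can be invented.

Nienhuys-Cheng [1] proved that a W-operator built on the suprema of Plotkin [3] and Reynolds [4] is complete. Her theorem concerns two derivations of one step each, and her construction is run with a bound on the number of literals in the common parent. It also allows any unifier in a resolution step, where Robinson's rule [5] requires a most general one.

The last point matters. With arbitrary unifiers, P ∨ Q(x) and ¬P have both Q(a) and Q(b) as resolvents, although the parents know nothing about a and b. With most general unifiers, the invented literals must supply every binding and no others. This becomes delicate when one unknown clause is used many times, because the same literals must then supply different bindings in different places.

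We call a finite family of derivation shapes with prescribed conclusions a *diagram*. Its parent clauses are unknown and may be shared in any way, also within one derivation. The predicates resolved on may have any arity. A literal resolved on in one use of a clause must be resolved on in every use, which is automatic if its predicate is absent from the conclusions. Under these assumptions we prove the following.

- Every diagram has a sound and complete operator for most general unifiers, without a size bound. A terminating first phase decides solvability and finds all systems of suprema that occur in solutions (Theorem 5.1.1).
- Without factoring, every choice of unresolved literals and substitutions that yields the conclusions can be completed to a solution, provided isomorphic derivations are treated alike. Polynomial arity suffices (Theorem 6.1.2).
- With factoring, deciding whether such a choice can be completed is PSPACE-complete. A diagram of size O(m²) can force function-free invented literals to have arity Ω(2^m/m²) for a given choice (Theorem 7.2.1).

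Other work goes beyond single steps in different ways. Rouveirol [6] and Muggleton [7] invert entailment, and meta-interpretive learning [8] invents predicates within templates of fixed arity. Selective unification [10] seeks an atom that unifies with some given atoms and not with others. The closest analogue of our question that we know is Hindley's theorem [9] that every type of a combinator is the principal type of some combinator. There the derivation may change, whereas here it is fixed and the clauses change. We know of no earlier criterion for the problem solved here.

Chapter 2 defines diagrams. Chapter 3 carries the supremum argument of [1] over to them. Chapter 4 contains the main new step, a description of the substitutions that invented literals can enforce. Chapter 5 gives the operator. Chapters 6 and 7 treat diagrams without and with factoring.

## 2 W-operators and diagrams

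### 2.1 Preliminaries

A clause is a finite set of literals. Constants are function symbols of arity 0, and *function-free* means that no function symbol of positive arity occurs. Literals are *compatible* if they have the same sign and predicate. Substitutions are written on the right. Two tuples of terms are *variants* if they differ by a renaming of variables, or equivalently if each is an instance of the other. New predicates of every arity are available.

### 2.2 Diagrams

We start from a finite set of *names*, which stand for the unknown clauses. Each name has its own finite set of *ports*, which stand for the literals resolved on. Each port has a sign and a *sort*. A sort stands for a predicate.

**2.2.1 Definition.** A *network* is a finite set of *nodes*, each carrying a name, together with a partition into *links* of all pairs (n,e), where e is a port of the name of n. The ports in a link have one sort, and both signs occur among them.

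We write N for the number of nodes and omit names that no node carries.

**2.2.2 Definition.** Start with separate nodes whose ports are all open. A resolution step joins two separate parts. It takes a non-empty set of open positive ports in one part and a non-empty set of open negative ports in the other, all of one sort, and closes them as a link. A *derivation* is a part built in at least one step that has no open port left.

A *diagram* is a disjoint union of derivations D₁,…,D_k, together with clauses R₁,…,R_k that share no variables. It is *binary* if each link has two members.

Larger links express factoring. A derived clause that is used twice is represented by two copies of its derivation.

**2.2.3 Definition.** A choice of *pivots* assigns an atom K_e to every port e, with one predicate for each sort. The clause C_c for a name c consists of its pivots, taken with the signs of their ports, and a set A_c of further literals, the *rest*. As in the clausal forms of [1], pivots are kept as separate occurrences.

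A *unifier* is a family θ = (θ_n), where θ_n is defined on the variables of the clause at n, such that K_eθ_n is the same atom for all (n,e) in a link. It is *most general* if every unifier has the form (θ_nγ) for a single substitution γ.

A *solution* consists of clauses C_c and a unifier θ such that, for each i, the union of the sets A_cθ_n over the nodes n of D_i is R_i. Here c is the name of n. The solution is *exact* if θ is most general.

Solving a system of equations step by step with most general unifiers gives a most general unifier of the whole system. So exactness says that Robinson's rule, applied as D_i prescribes, produces R_i up to renaming.

### 2.3 The W-operator

Take three names with one port each, the second having the sign opposite to the other two. The diagram

```
C1      C2      C3
  \    /  \    /
    R1      R2
```

has two derivations of two nodes each. Its solutions, exact or not, are those considered in [1].

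## 3 Generalizations and suprema of solutions

### 3.1 Generalizations

**3.1.1 Definition.** A solution (C,θ) *generalizes* (C′,θ′) if there are substitutions δ_c with C_cδ_c = C′_c, pivot by pivot and rest by rest, and θ_n = δ_cθ′_n for every node n named c.

**3.1.2 Proposition.** If an exact solution generalizes (C′,θ′), then (C′,θ′) is exact.

*Proof.* Let τ be a unifier for C′. Then (δ_cτ_n) is a unifier for C. Hence, for some γ, we have δ_cτ_n = θ_nγ = δ_cθ′_nγ on the variables of C_c. Therefore τ_n = θ′_nγ on the variables of C_cδ_c. ∎

Call a substitution *elementary* for a clause if it identifies two of its variables, or replaces one variable by f(y₁,…,y_r) with distinct new variables y_j. The clause is then an *elementary generalization* of the result. A clause has finitely many elementary generalizations up to renaming, since they have at most one more variable and no longer literals. They may have more literals.

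The next fact goes back to Reynolds [4].

**3.1.3 Proposition.** If one solution generalizes another, it is reached from the other, up to renaming, by finitely many elementary generalizations of single clauses.

*Proof.* If some xδ_c is not a variable, factor out of δ_c an elementary substitution of the second kind. This lowers the number of function symbols in δ_c. When none is left, factor out identifications until δ_c is a renaming. ∎

### 3.2 Suprema

The *supremum* of terms t₁,…,t_m is defined recursively [3,4]. If all of them begin with the same function symbol, it is that symbol applied to the suprema of the corresponding arguments. Otherwise it is a variable indexed by (t₁,…,t_m). The j-th *projection* sends this variable to t_j, and hence sends every supremum to its j-th component. Compatible literals are treated argument by argument.

**3.2.1 Definition.** A *candidate* consists of rests A_c and substitutions π_n on their variables such that the sets A_cπ_n in each D_i have union R_i.

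It is a *frame* if the following holds for every name c, with nodes n₁,…,n_m. Each literal of A_c is the supremum of compatible literals M₁,…,M_m, where M_j lies in the conclusion of the derivation containing n_j, and π at n_j is the j-th projection.

A diagram has finitely many frames, and they can be listed. Every solution gives a candidate when its pivots are forgotten.

**3.2.2 Proposition.** Every solution generalizes a solution whose candidate is a frame.

*Proof.* Let θ¹,…,θ^m be the substitutions at the nodes named c. For each variable x of C_c put xδ_c = sup(xθ¹,…,xθ^m). By induction on M, we have Mδ_c = sup(Mθ¹,…,Mθ^m) for every term or literal M in C_c. The clauses C_cδ_c with the projections form the required solution. ∎

With arbitrary unifiers, every frame extends to a solution, since pivots without arguments will do. We must find out which frames extend to exact solutions.

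## 4 The substitutions that pivots can enforce

In this chapter we fix any network, a finite set V_c of variables for each name c, and a substitution π_n on V_c for each node n named c. Let ‖π‖ be the total number of symbol occurrences in the terms xπ_n. Unifiers are defined on V_c and on the variables of the pivots.

We call π *realizable* if there are pivots for which some most general unifier agrees with π on the sets V_c. A candidate extends to an exact solution if and only if its π is realizable, with V_c the set of variables of A_c.

### 4.1 Places and chains

A position may exist in the value of a variable at one node and be missing at another. We need a notation that covers both cases. Predicates are treated here as function symbols.

**4.1.1 Definition.** A *path* is a finite sequence of pairs (f,i), where i is an argument position of f. We follow a path in a term by passing to the i-th argument as long as the current term begins with f.

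For a term S and a path p, let S/p be the pair (S′,p′) of the subterm reached and the unused part of p. Such a pair is a *place*. It is *real* if p′ is empty, and is then identified with S′.

For a place s = (S′,p′), put s/q = S′/(p′q) and sθ = (S′θ)/p′. It follows directly that

(S/p)/q = S/(pq),  (S/p)θ = (Sθ)/p,  (s/q)θ = (sθ)/q.

**4.1.2 Definition.** Given pivots, a *point* is a pair (n,S/p), where S is a subterm of a pivot at n or a variable of the set V_c at n. The points (n,K_e/q) and (n′,K_e′/q) are *neighbours* if (n,e) and (n′,e′) lie in one link and have opposite signs. A *chain* is a sequence of points in which consecutive points are neighbours.

The next lemma is a form of the known description of unification by paths [11,12]. We prove the form we need.

**4.1.3 Lemma.** Let θ be a most general unifier.

(a) If xθ_n/p is real and begins with f, a chain leads from (n,x/p) to a point whose place is real and begins with f.

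(b) If xθ_n/p and x′θ_n′/p′ are the same variable, a chain leads from (n,x/p) to (n′,x′/p′).

*Proof.* Call two points equivalent if a chain joins them, and call sθ_n the value of (n,s). Equivalent points have equal values, and they remain equivalent when /q is applied to their places. So a class E has a value, and E/q is a well-defined class.

For each class E with a real value, define a term t(E) by recursion on the size of that value. If E contains a real place beginning with a function symbol f, put

t(E) = f(t(E/(f,1)),…,t(E/(f,r))).

The symbol f is unique, because the value of E begins with it. Otherwise let t(E) be a new variable v_E.

Let xτ_n be t of the class of (n,x). By induction, Sτ_n is t of the class of (n,S) for every subterm S of a pivot. All pivots in a link are equivalent, since both signs occur there. Hence τ is a unifier.

Replacing each v_E by the value of E turns τ into θ. Since θ is most general, τ and θ are variants, and we may assume τ = θ. By induction on p, a real place xτ_n/p equals t of the class of (n,x/p). Both claims now follow from the definition of t. ∎

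### 4.2 Routes and wires

**4.2.1 Definition.** A *route* of length ℓ ≥ 1 through the names c₀,…,c_ℓ is a sequence

w = (e₁,e′₁)…(e_ℓ,e′_ℓ),

where e_j is a port of c_(j−1), e′_j is a port of c_j, and these two have the same sort and opposite signs.

The undirected graph G_w has a vertex (n,j) on *level* j for each node n named c_j. It also has a vertex (λ,j) for each link λ and 1 ≤ j ≤ ℓ. We join (λ,j) to (n,j−1) if (n,e_j) ∈ λ, and to (n,j) if (n,e′_j) ∈ λ.

Let u₀ and u_ℓ be terms in the variables of the clauses c₀ and c_ℓ. To *lay* w with these *ends*, take new variables u₁,…,u_(ℓ−1), with u_j in the clause c_j. For each j, add one argument to the predicate of the sort of e_j. Fill it with u_(j−1) in the pivot of e_j and with u_j in the pivot of e′_j. In each other pivot of that sort, fill it with a variable used nowhere else.

**4.2.2 Lemma.** Fix values, at every node, for the variables that were present before w was laid. Attach the resulting values of u₀ and u_ℓ to the vertices on levels 0 and ℓ. The added arguments can be unified if and only if any two connected vertices on these levels have equal values.

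*Proof.* Read (n,j) as the value of u_j at n, and (λ,j) as the common value of the j-th added argument in λ. The equations are then the edges of G_w. The filler variables impose nothing, since each copy of one occurs only once. ∎

Thus a route laid for the sake of one node also acts at all other nodes of the same name. The next definition says when these side effects are harmless.

**4.2.3 Definition.** Let w be a route, x a variable in the set V_c of its first name, and p a path. Give each vertex (n,0) the value xπ_n/p, which need not be real.

- An *equality wire* (w; x,p; x′,p′), with x′ in the set V_c of the last name, also gives each (n,ℓ) the value x′π_n/p′. It is *safe* if any two connected vertices on levels 0 and ℓ have equal values.
- A *symbol wire* (w; x,p; f) is *safe* if any two connected vertices on level 0 have equal values, and each vertex on level 0 that is connected to level ℓ has a real value beginning with f.

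Safety depends only on the network and π.

### 4.3 The criterion

**4.3.1 Theorem.** The family π is realizable if and only if both of the following hold.

(S) Whenever xπ_n/p is real and begins with a function symbol f, some safe symbol wire (w; x,p; f) connects (n,0) to its last level.

(E) Whenever xπ_n/p and x′π_n′/p′ are the same variable and (n,x,p) ≠ (n′,x′,p′), some safe equality wire (w; x,p; x′,p′) connects (n,0) to (n′,ℓ).

If routes of length at most L suffice, there are realizing pivots of arity at most 2L‖π‖. They use only function symbols occurring in π.

*Proof. Necessity.* Let θ be a most general unifier that agrees with π. For a requirement in (S) or (E), Lemma 4.1.3 gives a chain (n₀,s₀),…,(n_ℓ,s_ℓ). Its end points differ, so ℓ ≥ 1. Its j-th step uses ports e_j, e′_j and a path q_j which leads in their pivots to the places s_(j−1) and s_j. These ports form a route w.

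Give every vertex (m,j) of G_w the value s_jθ_m. Give (λ,j) the value K/q_j, where K is the common instance of the pivots in λ. By the identities in 4.1.1, adjacent vertices have equal values. On level 0, and in case (E) on level ℓ, these are the values of 4.2.3. In case (S), s_ℓ is real and begins with f, and so do all values on level ℓ. The wire is therefore safe. The chain itself gives the required connection.

*Sufficiency.* Choose one wire for each requirement in (S). For each variable occurring in the terms xπ_n, choose wires from one of its occurrences to each other occurrence. This makes at most ‖π‖ wires.

In the clause c we use variables z(x,p) for x ∈ V_c. Here z(x,p) is x if p is empty, and is new otherwise. Start from pivots without arguments, and lay the following routes.

- For an equality wire, lay w with ends z(x,p) and z(x′,p′).
- For a symbol wire, lay w followed by its reverse (e′_ℓ,e_ℓ)…(e′₁,e₁). The ends are z(x,p) and f(z(x,p(f,1)),…,z(x,p(f,r))).

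We first show that some unifier agrees with π. For a place s, let ⟨s⟩ be s if s is real, and otherwise a new variable depending only on s. At the node n, give z(x,p) the value ⟨xπ_n/p⟩. For equality wires, the condition of Lemma 4.2.2 follows at once from safety.

For a symbol wire, the graph consists of two copies of G_w glued along level ℓ. If s = xπ_n/p, the two ends at n have the values

⟨s⟩  and  f(⟨s/(f,1)⟩,…,⟨s/(f,r)⟩).

Fold the two copies together. Connected end vertices fold to connected vertices on level 0 of G_w, so they have the same s. If they lie in the same copy, their values agree. If they lie in different copies, the connection passes through level ℓ. Then s is real and begins with f, so both displayed terms equal s. Different wires have separate arguments and separate inner variables, so Lemma 4.2.2 gives the desired unifier.

Now let τ be any unifier. For a variable y = xπ_n/p, put yγ = z(x,p)τ_n. The equality wires make this independent of the occurrence chosen. If xπ_n/p is real and begins with f, the doubled route of its wire connects (n,0) to (n,2ℓ). Hence

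z(x,p)τ_n = f(z(x,p(f,1))τ_n,…,z(x,p(f,r))τ_n).

Induction on the real subterm xπ_n/p now gives z(x,p)τ_n = (xπ_n/p)γ. In particular, xτ_n = xπ_nγ.

On the sets V_c, a most general unifier is thus both an instance and a generalization of π. After a renaming it agrees with π. ∎

**4.3.2 Proposition.** In Theorem 4.3.1, routes of length at most N(2N)^(2N) suffice. Realizability can be decided in polynomial space, and realizing pivots can be computed when they exist.

*Proof.* Fix the first name of a route. Define the *state* of the route to be its last name together with the partition that connectivity induces on its first and last levels. These levels contain at most 2N vertices, so there are at most N(2N)^(2N) states.

The state determines whether a wire is safe and makes the required connection. A further step is attached only to the last level, so the old state and the step determine the new state. If two prefixes have the same state, the part between them can therefore be removed.

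For each of the polynomially many requirements, a route can be guessed step by step while only the state is stored. Savitch's theorem, NPSPACE = PSPACE [14], gives the space bound. The pivots are obtained by searching the routes up to the stated length and laying them. ∎

**4.3.3 Remark.** Use new predicates, and give every pivot one more argument holding a variable of its own. Then pivots in different links never become equal, and no pivot equals a literal of a rest. The derivations are then also valid when whole clauses are read as sets.

## 5 Completeness of the operator

### 5.1 Unknown parents

**Construction.**

(1) List the frames of the diagram.

(2) Discard those that are not realizable, using 4.3.2. Stop if none remains. Otherwise compute pivots for each remaining frame. The resulting exact solutions form the *basis*.

(3) For each remaining frame, run through all choices of pivots and keep those that realize it.

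(4) In a solution already found, replace one clause by an elementary generalization and compose the substitutions accordingly. Keep the result if it is exact. Repeat.

Steps (3) and (4) are interleaved, and their tests are ordinary unifications. Step (3) is infinite, like the choice of the literal resolved on in [1].

**5.1.1 Theorem.** For every diagram the following hold.

(a) The construction produces only exact solutions, and it produces every exact solution, of any size, up to renaming.

(b) Steps (1) and (2) terminate. The basis contains a solution for precisely those frames that occur in exact solutions. The rests of every exact solution generalize the rests of a member of the basis.

(c) The basis is empty if and only if there is no exact solution.

*Proof.* The frames are finite in number, so steps (1) and (2) terminate by 4.3.2. They keep precisely the realizable frames. Everything kept later has been tested for exactness.

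Take an exact solution. By 3.2.2 it generalizes a solution whose candidate is a frame, and by 3.1.2 that solution is exact. Its frame survives step (2), which proves the rest of (b) and (c). Its pivots are met in step (3). By 3.1.3, elementary generalizations lead from it to the solution we took. That solution generalizes all the intermediate ones, so they are exact by 3.1.2 and step (4) keeps them. ∎

If we drop the exactness tests and let step (3) run through all unifiers extending the frame, the same proof yields all solutions. For the diagram of 2.3 this recovers the completeness result of [1], with no bound to be chosen beforehand.

**Example.** Step (2) can really discard a frame. Let a name T have two negative ports e₁, e₂ and the rest {Q(x)}. For i = 1,2, let D_i contain two nodes named T. They are first joined through a third node, using the port other than e_i. Then their ports e_i are resolved together against a node with one port.

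Let R₁ = R₂ = {Q(a),Q(b)}, with x sent to a at one T-node of each derivation and to b at the other. This is a frame. Every route from T starts with e₁ or e₂, and so connects two vertices with the values a and b. No wire is safe, and (S) fails.

### 5.2 Given parents

The V-operator has a given parent. In the function-free case, such parents can be added to any diagram.

**5.2.1 Theorem.** Let some sorts, called *old*, be tied to fixed predicates. Let clauses be prescribed for some names whose ports are all old. Suppose that all clauses, given or sought, are function-free, with constants from a given finite set. Then one can compute a finite set of exact solutions such that the rests of every exact solution generalize those of a member. In particular, exact solvability is decidable, although the new sorts have unbounded arity.

*Proof.* Apply the proof of 3.2.2 to the names that are not prescribed. This preserves exactness and keeps the clauses function-free. Let V_c consist of the variables in the rest and the old pivots of c. Up to renaming, there are finitely many possibilities for the rests, the old pivots and the restriction π of the unifier to the sets V_c. Fix one.

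Delete the old ports from the network. Given new pivots, let π′ be the restriction to the sets V_c of a most general unifier of the remaining network. Values for these variables extend to a unifier of that network if and only if they form an instance of π′. So the new pivots give an exact solution with restriction π if and only if π is most general among the instances of π′ that unify the old links.

There are finitely many generalizations π′ of π up to renaming. Test each for this condition by unification, and for realizability by 4.3.2. The pivots supplied by 4.3.1 are function-free and use no further constants. ∎

## 6 Diagrams without factoring

### 6.1 A simple criterion

The nodes and links of a binary derivation form a tree. An *isomorphism* of derivations is a bijection of nodes that preserves names and links, port by port. A walk in a tree determines a route, by recording the two ports of each link crossed. From a given node, a route can be walked in at most one way.

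**6.1.1 Lemma.** Let D and D′ be binary derivations. Suppose that a walk n₀,…,n_ℓ crosses every link of D, and that a walk m₀,…,m_ℓ in D′ has the same route. Then n_j ↦ m_j is an isomorphism.

*Proof.* If n_i = n_j, the walk between them reduces to nothing by cancelling immediate returns, because D is a tree. An immediate return (e,e′)(e′,e) is also one in D′. Hence m_i = m_j, and the map is well defined.

It preserves names and links. Every port lies in a link, so it maps the links at a node bijectively onto the links at its image. It is therefore a covering of the tree D′ by a connected graph, and so an isomorphism. ∎

**6.1.2 Theorem.** A candidate for a binary diagram extends to an exact solution if and only if, for every isomorphism φ between its derivations, the tuples (xπ_n) and (xπ_φ(n)) are variants. Here n ranges over the domain of φ, and x over the variables of the rest at n.

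In that case, pivots of arity at most 6N‖π‖ can be computed in polynomial time. If the derivations are pairwise non-isomorphic, every candidate extends.

*Proof.* Isomorphic derivations have the same equations up to renaming, which gives necessity.

For sufficiency, note that a vertex (λ,j) of G_w has at most one neighbour on level j−1 and at most one on level j. So a component of G_w meets each level at most once. A component that meets both end levels is a walk with route w.

For a requirement in (S) at n, take a walk from n that crosses every link of its derivation. For a requirement in (E), let the walk also end at n′. This node lies in the same derivation, because the conclusions share no variables. A length below 3N suffices in both cases. By 6.1.1, every walk with the same route is the image of this walk under an isomorphism. The hypothesis therefore makes the wire safe, and Theorem 4.3.1 applies.

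Finally, an automorphism of a finite tree fixes a node or a link. If it fixes a link, it fixes both ends, since their signs differ. If it fixes a node, it fixes all neighbours of that node, since it preserves ports. So it is the identity, and the condition is empty for pairwise non-isomorphic derivations. ∎

**Example.** Take names B, M, F and the two derivations B–M–F and B–M–M–F, with conclusions Q(c) and Q(a) ∨ Q(b). Let M have the rest {Q(x)}, and let the other rests be empty. No clause belongs to just one derivation, yet x must receive three different values. Writing _ for variables used once, an exact solution is

B = P(v,v,\_,\_,\_),

M = ¬P(x,u,\_,a,x) ∨ Q(x) ∨ P(\_,\_,u,x,b),

F = ¬P(\_,\_,c,\_,\_).

The first three arguments give x the value c when M stands between B and F. The fourth gives it a when another M follows. The fifth gives it b when another M precedes.

### 6.2 Excluding other derivations

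**6.2.1 Proposition.** Given two distinct constants 0 and 1, polynomially many arguments can be added to an exact solution of a binary diagram so that it stays exact and has the following property. Every binary derivation over the same names that has a unifier is isomorphic to one of D₁,…,D_k.

*Proof.* Order the ports of each name cyclically. Call a route a *tour* if e_(j+1) is always the successor of e′_j. From a given port of a binary derivation, exactly one tour of each length can be walked. It runs around the tree, so in each D_i it crosses every link within 2N steps.

Call a tour of length at most 2N *forbidden* if it cannot be walked anywhere in the diagram, although all its proper non-empty prefixes can. There are polynomially many forbidden tours. Lay each with the ends 0 and 1. By 4.2.2, this imposes nothing in the diagram.

In a derivation isomorphic to no D_i, take a tour of length 2N. By 6.1.1 it cannot be walked in the diagram. It therefore has a forbidden prefix, which forces 0 = 1. ∎

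## 7 Diagrams with factoring

### 7.1 Encoding inverse automata

Let Γ be an alphabet in which each letter α has an inverse α⁻¹ ≠ α. An *inverse automaton* is a partial deterministic automaton over Γ in which α leads from q to q′ exactly when α⁻¹ leads from q′ to q. We use the following result.

**Theorem (Birget, Margolis, Meakin and Weil [13]).** It is PSPACE-complete to decide whether a given finite list of inverse automata accepts a common word.

Take m ≥ 2 such automata with disjoint sets of states. We use these names.

- T has the negative ports *in*, *out*, h₁, h₂ and α for each α ∈ Γ. Their sorts are distinct, except that α and α⁻¹ share a sort.
- B has one positive port, of the sort of *in*.
- For each other sort σ, the name U_σ has one positive port of that sort. A further name U′ has one positive port of the sort of *out*.
- H has positive ports of the sorts of h₁ and h₂, as needed below.

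The nodes named T are the states of the automata and two extra nodes t₁ and t₂. Group 1 consists of t₁ and the states of the first automaton. Group 2 consists of the other T-nodes. The links are as follows.

1. For each node of group j, its port h_(3−j) is linked to a separate port of a single node named H.
2. A transition from q to q′ on α, together with its reverse, gives one link containing (q,α) and (q′,α⁻¹).
3. The *in* ports of the initial states form one link with a node n_y named B.
4. The *out* port of each accepting state forms a link with its own node named U′.
5. For each sort, the T-ports not yet used form the *common link* of that sort. The common link of *in* also contains a node n_a named B.

Each link that still lacks a positive port receives a new node named U_σ. The common link of h_j contains the ports h_j of group j. Every other common link contains all ports of its sort at t₁ and t₂.

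This network is a derivation. First resolve H with the T-nodes one at a time, and then close each remaining link against its one-port node.

Let the conclusion be {Q(a),Q(y)}. Give B the rest {Q(x)}, with x sent to a at n_a and to the variable y at n_y. All other rests are empty. This is a frame.

Condition (E) is empty for this frame, and (S) has one requirement. It asks for a route from B in which (n_a,0) is connected to the last level, while (n_y,0) is connected neither to the last level nor to (n_a,0). Call such a route *good*.

**7.1.1 Lemma.** A good route exists if and only if the automata accept a common word. If a good route has length ℓ, they accept a common word of length at most ℓ.

*Proof.* Let α₁…α_r be accepted by all the automata. Take the route that goes from B to T, then for each i leaves T by α_i for the name U_σ and returns by α_i⁻¹, and finally leaves by *out* for the name U_σ of that sort.

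The vertex (n_a,0) reaches the last level through t₁ and the common links. The component of (n_y,0) consists of the link in item 3, the m runs with their transition links and one-port nodes, and links from item 4. These last links contain U′ in place of U_σ, so the component misses the last level. It also misses (n_a,0). The route is good.

Conversely, take a good route. Only T has negative ports, so the odd levels are exactly those named T. We claim the following for each odd level j up to the first use of *out*, h₁ or h₂. There is a word v of length at most j which leads the automata to states q₁,…,q_m such that

- (n_y,0) is connected to every (q_i,j), and
- (n_a,0) is connected to (t₁,j) and (t₂,j).

For j = 1, take the empty word. Suppose the claim holds at j. The route cannot end there, because it is good. Let it leave by the port e.

Suppose e is *in* or a letter. No (q_i,e) lies in the common link, since that would connect (n_y,0) to (n_a,0). So all q_i are initial if e is *in*, and all q_i have an e-transition if e is a letter. Only one name has a positive port of this sort. Hence (n_y,0) is connected to level j+1, and the route must continue.

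If it returns by e, the claim holds at j+2 with the same v. Otherwise e is a letter and it returns by e⁻¹. Then the claim holds with ve. In both cases the common link carries t₁ and t₂ along.

The route must therefore reach a first use of *out*, h₁ or h₂. A use of h_g, for g = 1 or 2, would connect a current state in group g to t_g, which is excluded. So the port is *out*. No (q_i,*out*) lies in the common link, and therefore every q_i is accepting. ∎

### 7.2 Lower bounds

**7.2.1 Theorem.**

(a) Deciding whether a given candidate extends to an exact solution is PSPACE-complete. Hardness holds already for frames of a single derivation with the conclusion {Q(a),Q(y)}.

(b) For each m ≥ 2 there is such a derivation, with O(m²) pairs (n,e), and a frame that is realized by function-free pivots, but only if some predicate has arity Ω(2^m/m²).

*Proof.* Part (a) follows from 4.3.1, 4.3.2, 7.1.1 and the theorem of [13].

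For (b) we use the classical Chinese rings puzzle. Take letters α₁,…,α_m, with each inverse acting like the letter itself. The i-th automaton has the states 0 and 1, and the letters act as follows.

- α_j fixes both states if j < i.
- α_i exchanges them.
- α_(i+1) fixes 1 and is undefined on 0.
- α_j fixes 0 and is undefined on 1 if j > i+1.

All automata start in 0. The last accepts in 1 and the others accept in 0. A joint move thus flips either the first bit or the bit after the first 1. These moves arrange the 2^m bit strings in a path, the reflected Gray code, from 0…0 to 0…01. So a common word exists, and every common word has length at least 2^m − 1. By 7.1.1 and 4.3.1, function-free pivots realize the frame.

Take any such pivots, of arity at most r, and let Z = O(m²) be the number of pairs (n,e). Their most general unifier is function-free. By 4.1.3 there is a chain from (n_a,x) to a point whose place is a. Take a shortest one. All its points have the value a, so their places are arguments of pivots. The points are distinct, so there are at most rZ of them.

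By the necessity part of 4.3.1, the route of this chain is good. Lemma 7.1.1 gives rZ ≥ 2^m − 1. ∎

Even with function symbols, pivots of polynomial size cannot always suffice unless NP = PSPACE, since such pivots could be guessed and then checked by unification.

## 8 Conclusion and future work

Completeness by way of suprema extends from the W-shape to every diagram with unknown parents and freely chosen pivots. It also survives the passage to most general unifiers, once we know which frames to keep. Safe wires identify these frames. Without factoring, the only obstruction is that isomorphic derivations behave alike. With factoring, the test is PSPACE-complete.

Two quantitative questions remain. We have not determined the optimal arity in Theorem 6.1.2. Our hardness result concerns a given frame, and we have not determined the complexity of deciding whether some frame is realizable. Prescribed parents are covered here only in the function-free case.

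## References

[1] S.-H. Nienhuys-Cheng. The V- and W-operators in inverse resolutions. Report EUR-FEW-CS-91-04, Erasmus University Rotterdam, 1991.

[2] S. Muggleton and W. Buntine. Machine invention of first-order predicates by inverting resolution. *Proc. 5th International Conference on Machine Learning*, 1988.

[3] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence* 5, 1970.

[4] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5, 1970.

[5] J. A. Robinson. A machine-oriented logic based on the resolution principle. *Journal of the ACM* 12, 1965.

[6] C. Rouveirol. Completeness for inductive procedures. *Proc. 8th International Workshop on Machine Learning*, 1991.

[7] S. Muggleton. Inverse entailment and Progol. *New Generation Computing* 13, 1995.

[8] S. Muggleton, D. Lin and A. Tamaddoni-Nezhad. Meta-interpretive learning of higher-order dyadic datalog: predicate invention revisited. *Machine Learning* 100, 2015.

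[9] J. R. Hindley. The principal type-scheme of an object in combinatory logic. *Transactions of the AMS* 146, 1969.

[10] F. Mesnard, É. Payet and G. Vidal. On the completeness of selective unification in concolic testing of logic programs. arXiv:1608.03054, 2016.

[11] M. S. Paterson and M. N. Wegman. Linear unification. *Journal of Computer and System Sciences* 16, 1978.

[12] V. Choppella and C. T. Haynes. Source-tracking unification. *Information and Computation* 201, 2005.

[13] J.-C. Birget, S. Margolis, J. Meakin and P. Weil. PSPACE-complete problems for subgroups of free groups and inverse finite automata. *Theoretical Computer Science* 242, 2000.

[14] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4, 1970.
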